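# Limits of Curve Prediction by Functional Auto-Regression with Differential Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kargin and Onatski (2004) proposed a functional auto-regression whose coefficients are sums of differential and integral operators, but analyzed it only without derivatives. This paper treats the case in which derivatives are present and the highest one has constant coefficients. With one lag, every stationary solution whose innovations are uncorrelated with the past has principal component variances $O(C^jj^{-2j})$. With several lags and geometrically decaying impulse responses, the bound is $C\exp(-c\sqrt j\log j)$. Examples show that both bounds are sharp up to the constants. We then find the minimax excess prediction error from $n$ observations. The class has bounded coefficients, geometrically decaying impulse responses, and i.i.d. innovations that satisfy a moment condition and have total variance at most one. The minimax error is asymptotic to $\log n/(2n\log\log n)$ for one lag. It has order $(\log n/\log\log n)^2/n$ for any fixed larger number of lags. The predictive factor estimator attains both limits.

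## 1. Introduction

A forward rate curve changes for two reasons. News moves the rates, and every contract comes closer to maturity. In continuous time the second effect adds the derivative of the curve to its drift (Musiela (1993)). It is therefore natural to allow derivatives in an auto-regression for curves.

Kargin and Onatski (2004) write down such a model, their model (M), in which every lag is acted on by a differential operator plus an integral operator. They then set it aside. For a single integral operator they show that the optimal predictive factors exist and that a regularized estimator is consistent. This paper asks how far those results can be carried in the general model.

The later theory concerns bounded operators, as does Bosq (2000). Kargin and Onatski (2008) and Caponera and Panaretos (2022) prove rates of convergence. Mas and Roche (2026) obtain minimax prediction rates, up to constants, under assumptions on the operator and on the decay of the covariance eigenvalues. Their rate is a power of $n$ for polynomial decay and $\log n/n$ for exponential decay. The closest model with derivatives is that of Mas and Pumo (2007). There the derivative is followed by a smoothing operator, so the auto-regressive operator is again compact. We know of no treatment of model (M) itself.

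One might expect an unbounded operator to make prediction harder. We find that it restricts the process severely. Without derivatives, any summable sequence of variances can occur for the principal components. With a derivative and one lag, Theorem 1 shows that stationarity forces decay like $j^{-2j}$, whatever the order of the derivative and whatever the integral operator. A second lag permits the number of relevant components to be squared, and further lags change only the constants. Theorem 2 shows that these bounds are attained.

Theorems 3 and 4 give the statistical consequences. The predictive factor estimator, which uses no knowledge of the differential operators, predicts at a nearly parametric rate. No forecasting rule has a better worst-case rate, and with one lag none has a better constant. By contrast, the existence theorem of Kargin and Onatski does not extend: Proposition 1 gives an example in which the first predictive factor has no square-integrable weight function.

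The proof of Theorem 1 rests on an operator equation with a low-rank remainder. Beckermann and Townsend (2017) bound the singular values of solutions of such equations using separated spectral sets of the coefficients; see also Baker, Embree and Sabino (2015). We use products of singular values instead, as Moret (1997) does for Krylov iterations. For several lags we also use Fredholm determinants, in the spirit of Nevanlinna (1993). The statistical arguments adapt the usual analysis of ridge regression (Hsu, Kakade and Zhang (2014)) and the van Trees inequality (Gill and Levit (1995)).

Our results have limitations. The curves are centered and fully observed, and the leading coefficients do not depend on maturity. The constants deteriorate as those coefficients tend to zero, so nothing is claimed about the model without derivatives.

Section 2 states the model and Section 3 the estimation problem. Section 4 studies principal components and Section 5 predictive factors. Section 6 gives the minimax results, and Section 7 concludes. The theorems are proved in the appendices.

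## 2. Model

Let $H=L^2[0,1]$, and let $\partial$ denote differentiation in the maturity $T$. The Sobolev space $W^m$ has norm $\|g\|_{W^m}^2=\sum_{k\le m}\|\partial^kg\|^2$. A prime denotes the adjoint, so $x'y$ is a scalar product. We write $s_j(\cdot)$ for singular values, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_{HS,m}$ for the Hilbert–Schmidt norm of an operator into $W^m$.

Fix an order $m\ge1$ and a number of lags $p\ge1$. The centered curves $f_t\in W^m$ satisfy

$$f_{t+1}=\sum_{i=0}^{p-1}\Phi_if_{t-i}+\varepsilon_{t+1},\qquad \Phi_i=D_i+\rho_i, \tag{M}$$

where

$$D_i=c_i\partial^m+\sum_{k<m}c_{ik}(T)\partial^k .$$

No boundary conditions are imposed. Fix also $\Lambda\ge3$ and $r\in(0,1)$.

**Assumption 1** *The $c_i$ are numbers with $\Lambda^{-1}\le\max_i|c_i|\le\Lambda$. Moreover, $\|c_{ik}\|_{C^m}\le\Lambda$ and $\|\rho_i\|_{HS}\le\Lambda$.*

**Assumption 2** *We have $f_t=\sum_{s\ge0}\Psi_s\xi_{t-s}$ and $\varepsilon_t=\Psi_0\xi_t$. The sequences $\xi_t=(\xi_{t,0},\xi_{t,1},\dots)$ are i.i.d. over $t$, with uncorrelated coordinates of mean zero and variance one. The operators $\Psi_s:\ell^2\to W^m$ satisfy $\|\Psi_s\|_{HS,m}\le\Lambda r^s$.*

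**Assumption 3** *$E\|\varepsilon_t\|^2\le1$, and $\|v'\xi_t\|_{L^{16}}\le\Lambda\|v\|$ for all $v\in\ell^2$.*

Assumption 2 replaces the usual requirement that some power of the auto-regressive operator have norm below one. It asks for no more derivatives than appear in the equation. In terms of the transfer function $\Psi(z)=\sum_s\Psi_sz^s$, model (M) reads

$$\Big(I-\sum_iz^{i+1}\Phi_i\Big)\Psi(z)=\Psi_0. \tag{1}$$

The covariance operator of $f_t$ is $\Gamma=\sum_s\Psi_s\Psi_s'$. It equals the average of $\Psi(z)\Psi(z)^*$ over the unit circle. Its eigenvalues are $\gamma_1\ge\gamma_2\ge\cdots$.

Let $\mathcal M_p$ be the class of models satisfying Assumptions 1–3. The letters $c$ and $C$ denote positive constants that depend only on $m,p,\Lambda,r$ and may change from line to line.

## 3. The Estimation Problem

Put $F_t=(f_t,\dots,f_{t-p+1})$ and $\Phi F_t=\sum_i\Phi_if_{t-i}$. We observe $(F_t,f_{t+1})$ for $t=1,\dots,n$. Define

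$$\Gamma_{11}=EF_tF_t',\qquad \Gamma_{12}=Ef_{t+1}F_t',\qquad \Gamma_{21}=\Gamma_{12}',$$

and denote the corresponding sample averages by hats.

For $\alpha>0$, let $\hat\lambda_j$ and $\hat b_j$ be the decreasing eigenvalues and the eigenvectors of the pencil $\hat\Gamma_{21}\hat\Gamma_{12}-\lambda(\hat\Gamma_{11}+\alpha I)$. The eigenvectors are orthonormal in the metric $\hat\Gamma_{11}+\alpha I$. The **predictive factor estimator** of Kargin and Onatski is

$$\hat\Phi_{\alpha,k}=\sum_{j\le k}\hat a_j\hat b_j',\qquad \hat a_j=\hat\Gamma_{12}\hat b_j.$$

As they do, we evaluate estimates at a new draw $F$ from the distribution of $F_t$, independent of the sample. A **forecasting rule** $\hat g$ is any measurable $H$-valued function of the sample and $F$. Its **excess prediction error** is

$$\mathcal R(\hat g)=E\|\hat g-\Phi F\|^2 .$$

We write $\mathcal R(\hat\Phi_{\alpha,k})$ when $\hat g=\hat\Phi_{\alpha,k}F$. This error will turn out to be governed by the number of principal components with variance above $1/n$, so we study them first.

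## 4. Principal Components

The following theorem is proved in Appendix A.

**Theorem 1** *Let Assumption 1 hold.*

*i) Let $p=1$. Let $f_t$ be any weakly stationary solution of (M) such that $E\|f_t\|_{W^m}^2<\infty$ and $\varepsilon_{t+1}$ is uncorrelated with $f_t$. Then*

$$\gamma_j\le\gamma_1\,C^jj^{-2j}.$$

*ii) Let $p$ be arbitrary and let Assumption 2 hold. Then*

$$\gamma_j\le C\exp(-c\sqrt j\,\log j).$$

**Remark:** The proof uses only the operator norms of the $\rho_i$. The innovation covariance is at most $\Gamma$, so it obeys the same bounds. In particular, these processes cannot be driven by Brownian curves, however many times the curves are integrated.

Two examples show that the theorem cannot be improved. In the first, $\kappa>0$ is small, the $\xi_{t,j}$ are independent standard normal variables, and

$$f_{t+1}=\partial^mf_t+\varepsilon_{t+1},\qquad \varepsilon_t(T)=(1-\kappa)\sum_{0\le j<l}\xi_{t,j}\frac{(\kappa T)^j}{j!}, \tag{2}$$

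where $l\le\infty$. Gaussian series of this kind are familiar from linear dynamics (Bayart and Grivaux (2006)).

The second example filters (2), with $l$ finite, through $\tilde f_t=L\tilde f_{t-1}+f_t$. Here $L$ has finite rank and polynomial values. Then

$$\tilde f_{t+1}=(\partial^m+L)\tilde f_t-\partial^mL\,\tilde f_{t-1}+\varepsilon_{t+1}. \tag{3}$$

This is an instance of (M), because $\partial^mL$ is an integral operator. We choose $L$ to carry the $l$ directions of (2) into $l$ new directions at each of $l-1$ successive steps. This produces $l^2$ components, each with variance at least $l^{-Cl}$. Appendix B gives the details and proves the next result.

**Theorem 2**

*i) There is a Gaussian model in $\mathcal M_1$ with $\gamma_j\ge c^jj^{-2j}$ for all $j$.*

*ii) For $p\ge2$ and each sufficiently large $j$, there is a Gaussian model in $\mathcal M_p$ with $\gamma_j\ge\exp(-C\sqrt j\log j)$.*

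## 5. Predictive Factors

Let $\lambda_j$ and $\phi_j$ be the decreasing eigenvalues and the unit eigenvectors of $M=\operatorname{Cov}(\Phi F_t)$. The best linear forecast of rank $k$ is the projection of $\Phi F_t$ on $\phi_1,\dots,\phi_k$. For $\lambda_j>0$, the $j$-th **predictive factor** is therefore $\lambda_j^{-1/2}\phi_j'\Phi F_t$, and its **loading** is $a_j=\lambda_j^{1/2}\phi_j$.

When $\Phi$ is bounded, the factor equals $b_j'F_t$ with $b_j=\lambda_j^{-1/2}\Phi'\phi_j$. These are the weights in Theorem 2 of Kargin and Onatski (2004). In model (M) they need not exist.

**Proposition 1** *In example (2) with $m=1$ and $l=\infty$, the infimum of $E\|f_{t+1}-ab'f_t\|^2$ over $a,b\in H$ is not attained.*

**Proof:** Here $\partial\varepsilon_t$ has the law of $\kappa\varepsilon_t$. So the kernel of $M$ is a positive multiple of $\sum_j(\kappa^2ST)^j/(j!)^2$, which is smooth and strictly positive. By Jentzsch's theorem, $\lambda_1$ is simple and we may take $\phi_1>0$ on $[0,1]$. The unique best forecast of rank one is $\phi_1$ times

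$$\phi_1'\partial f_t=\phi_1(1)f_t(1)-\phi_1(0)f_t(0)-(\partial\phi_1)'f_t. \tag{4}$$

The functionals $b'$ with $b\in H$ are dense in the dual of $W^1$. The infimum is thus the error of this forecast.

If it were attained, (4) would equal some $b'f_t$ almost surely. The difference of the two functionals would have zero variance on $\varepsilon_t$. It would then vanish on all polynomials, and hence on $W^1$. This is impossible, since (4) is unbounded in the norm of $H$. □

The factor (4) puts a negative point mass on the shortest rate and a positive one on the longest. The weights that Kargin and Onatski estimate from Eurodollar data have the same signs at the two ends, although we draw no empirical conclusion from this.

## 6. Optimal Estimation and Prediction

Although the weights may not exist, the factors and the forecast can be estimated very accurately. Put

$$d_n=\frac{\log n}{2\log\log n},\qquad \delta_n=\begin{cases}d_n/n,&p=1,\\ d_n^2/n,&p\ge2.\end{cases}$$

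Appendix C establishes the upper bound.

**Theorem 3** *If $p=1$, take $\alpha=n^{-1}\exp\{-(\log n)^{2/3}\}$ and $k\ge2d_n$. If $p\ge2$, take $\alpha=n^{-2}$ and $k\ge(\log n)^2$. Then, as $n\to\infty$:*

*i) $\sup_{\mathcal M_p}\mathcal R(\hat\Phi_{\alpha,k})$ is at most $(1+o(1))\delta_n$ if $p=1$, and at most $C\delta_n$ if $p\ge2$.*

*ii) Fix a model in $\mathcal M_p$ and a simple eigenvalue $\lambda_j>0$. For a suitable choice of sign,*

$$|\hat\lambda_j-\lambda_j|^2+\|\hat a_j-a_j\|^2+E_F\big(\hat b_j'F-\lambda_j^{-1/2}\phi_j'\Phi F\big)^2=O_P(\delta_n),$$

*where $E_F$ averages over $F$ only.*

**Remark:** The tuning does not depend on $m$, $\Lambda$, $r$ or the operators. The value of $\alpha$ lies far below the range $\alpha\gg(\log n/n)^{1/2}$ of the original consistency theorem.

Appendix D establishes the matching lower bound.

**Theorem 4** *As $n\to\infty$, $\inf_{\hat g}\sup_{\mathcal M_p}\mathcal R(\hat g)$ is at least $(1-o(1))\delta_n$ if $p=1$, and at least $c\delta_n$ if $p\ge2$. This remains true if the process is known to be Gaussian, with $D_0=\partial^m$ and $D_i=0$ for $i\ge1$.*

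Together the two theorems give

$$\inf_{\hat g}\sup_{\mathcal M_1}\mathcal R(\hat g)\sim\frac{\log n}{2n\log\log n},\qquad \inf_{\hat g}\sup_{\mathcal M_p}\mathcal R(\hat g)\asymp\frac1n\Big(\frac{\log n}{\log\log n}\Big)^2\quad(p\ge2).$$

## 7. Conclusion

Under our assumptions, a derivative in the auto-regression forces an approximate factor structure on the curves. The worst-case number of factors that matter at sample size $n$ is about $d_n$ with one lag, and of order $d_n^2$ with several. The predictive factor method is minimax optimal in rate, and with one lag also in the constant. We have not determined the exact constant for several lags, nor treated leading coefficients that vary with maturity.

## Appendix A

All spaces in this appendix are complexified.

**Lemma 1.** *Let $X$ be a bounded operator between Hilbert spaces, let $K$ be compact, and let $\|Q\|\le1$. If $X-KXQ$ has rank at most $q$, where $q\ge1$, then*

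$$s_{j+q}(X)^q\le\|X\|^q\prod_{i\le j}s_i(K).$$

**Proof:** The operator $X$ is compact, and the rank condition gives $s_{i+q}(X)\le s_i(KX)$. Horn's (1950) inequality states that $\prod_{i\le j}s_i(KX)\le\prod_{i\le j}s_i(K)s_i(X)$. Hence

$$\prod_{i\le j+q}s_i(X)\le\|X\|^q\prod_{i\le j}s_i(K)\prod_{i\le j}s_i(X).$$

If $s_j(X)=0$ there is nothing to prove. Otherwise cancel the last product. □

**Proof of Theorem 1, part i):** Define $X:L^2(\Omega)\to H$ by $X\zeta=E[\zeta f_0]$. Its range lies in $W^m$, and $XX^*=\Gamma$. Since $\varepsilon_1$ is uncorrelated with $f_0$,

$$(\Phi X)(\Phi X)^*=\operatorname{Cov}(\Phi f_0)=\Gamma-\operatorname{Cov}(\varepsilon_1)\le XX^*.$$

By Douglas's (1966) lemma, an inequality $YY^*\le XX^*$ implies $Y=XQ$ for a contraction $Q$. Thus

$$\Phi X=XQ,\qquad\|Q\|\le1. \tag{5}$$

Next we invert $\Phi-\mu$ up to rank $m$, for a suitable number $\mu$. Let $W^m_{\rm per}$ be the periodic subspace of $W^m$, which has codimension $m$. Take $\mu=\mathrm i^{m+1}\tau$ with $\tau>0$, and let $K_0:H\to W^m_{\rm per}$ be the inverse of $c_0\partial^m-\mu$. It is diagonal in the Fourier basis, with entries of modulus $(c_0^2\omega^{2m}+\tau^2)^{-1/2}$, $\omega\in2\pi\mathbb Z$.

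For $k<m$ we have $\|\partial^kK_0\|\to0$ as $\tau\to\infty$. Put $B=\Phi-c_0\partial^m$ and fix $\tau$, depending only on $m$ and $\Lambda$, so that $\|BK_0\|\le1/2$. Then $K=K_0(I+BK_0)^{-1}$ satisfies $s_i(K)\le Ci^{-m}$.

On $W^m_{\rm per}$ we have $\Phi-\mu=(I+BK_0)(c_0\partial^m-\mu)$, so $K(\Phi-\mu)=I$ there. Consequently $I-K(\Phi-\mu)$ has rank at most $m$ on $W^m$. By (5), so does $X-KX(Q-\mu)$. Lemma 1, applied to $(1+\tau)K$ and $(Q-\mu)/(1+\tau)$, gives

$$s_{j+m}(X)^m\le\|X\|^mC^j(j!)^{-m}.$$

Since $\gamma_j=s_j(X)^2$, part i) follows from Stirling's formula. □

**Proof of Theorem 1, part ii):** We first show that the innovation lies very close to a space of dimension $l$. We then show that each direction in this space spreads over only $O(l)$ directions.

*Step 1: an integral equation.* The polynomial $a_0(z)=\sum_ic_iz^{i+1}$ has at most $p$ zeros. Choose $\varrho\in[1,r^{-1/2}]$ at distance at least $c$ from their moduli. If $|z|=\varrho$ and $|w|=1$, then $|w-\zeta|\le C|z-\zeta|$ for every zero $\zeta$. Hence $|a_0(z)|\ge c\max_{|w|=1}|a_0(w)|\ge c/\Lambda$.

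Put $\mathcal Y=W^{m-1}$ and

$$a(z)=a_0(\varrho z),\qquad B(z)=I-\sum_i(\varrho z)^{i+1}(\Phi_i-c_i\partial^m):\mathcal Y\to H.$$

On the unit circle $|a|\ge c$ and $\|B\|\le C$. For a unit vector $v\in\ell^2$ let $x(z)=\Psi(\varrho z)v$. Then $\|x(z)\|_{W^m}\le C$ on the closed unit disc, and (1) becomes

$$\partial^mx(z)=a(z)^{-1}\big[B(z)x(z)-x(0)\big].$$

Let $V$ denote integration from $0$. The operator $V^m:H\to\mathcal Y$ is Hilbert–Schmidt. So $V^m$ is the sum of a finite-rank operator and an operator $J$ whose Hilbert–Schmidt norm is a constant as small as we please. Also $g-V^m\partial^mg$ is a polynomial of degree below $m$. Hence there is a space $\mathcal E\subset\mathcal Y$, of dimension at most $C$, that contains $g-J\partial^mg$ for every $g\in W^m$. Therefore

$$u(z):=x(z)-a(z)^{-1}J\big[B(z)x(z)-x(0)\big]\in\mathcal E. \tag{6}$$

The function $u=x-J\partial^mx$ is analytic, is bounded by $C$, and depends linearly on $v$.

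*Step 2: the innovation.* Let $\mathbb H^2(\cdot)$ denote the vector-valued Hardy space of the disc, and let $P_+$ be the projection on nonnegative powers of $z$. Define $\mathcal K_0:\mathbb H^2(\mathcal Y)\to\mathbb H^2(H)$ by

$$\mathcal K_0y=P_+\big[a^{-1}(By-y(0))\big].$$

Then $\|\mathcal K_0\|\le C$. We take $J$ so small that $\|J\mathcal K_0\|\le1/2$ and that $\|a^{-1}JB\|_{HS}\le1/2$ on the circle. With $\mathcal G=(I-J\mathcal K_0)^{-1}$, equation (6) says $x=\mathcal Gu$.

Let $\theta$ be the Blaschke product with the same zeros in the disc as $a$, counted with multiplicity. Let $\Theta$ be multiplication by $\theta$, which is an isometry, and put $\Pi=I-\Theta\Theta^*$. The degree of $\theta$ is at most $p$, we have $\theta(0)=0$, and $\theta/a$ is bounded and analytic. Thus $\mathcal K_0\Theta y=\theta a^{-1}By$. It follows that the commutator $\mathcal C=\mathcal K_0\Theta-\Theta\mathcal K_0$ satisfies

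$$\mathcal C\Theta=0,\qquad \Theta^*\mathcal Cy=(P_+a^{-1})\,y(0).$$

The first identity gives $\mathcal C=\mathcal C\Pi$. The second shows that the range of $\mathcal C$ lies in $\mathcal S\otimes H$. Here $\mathcal S$ is the space of scalar functions spanned by $\ker\Theta^*$ and $\theta P_+a^{-1}$, and $\dim\mathcal S\le p+1$. Hence

$$\|J\mathcal C\|_{HS}\le\sqrt{p+1}\,\|J\|_{HS}\|\mathcal C\|\le C.$$

Now $\mathcal G\Theta-\Theta\mathcal G=\mathcal GJ\mathcal C\mathcal G$. Multiply on the left by $\Pi$ and restrict to $\mathbb H^2(\mathcal E)$. Writing $Z=\Pi\mathcal G|_{\mathbb H^2(\mathcal E)}$ and $K=\Pi\mathcal GJ\mathcal C$, we obtain $Z\Theta=KZ$. Thus

$$Z-KZ\Theta^*=Z(I-\Theta\Theta^*)$$

has rank at most $p\dim\mathcal E$. Since $s_i(K)\le\|K\|_{HS}\,i^{-1/2}$, Lemma 1 gives $s_l(Z)\le Ce^{-cl\log l}$.

Because $\theta(0)=0$, we have $\Psi_0v=x(0)=(Zu)(0)$. So $\Psi_0$ factors through $Z$ by operators of norm at most $C$, and

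$$s_l(\Psi_0:\ell^2\to\mathcal Y)\le Ce^{-cl\log l}. \tag{7}$$

*Step 3: the curve.* For $|z|=1$ put $k(z)=a(z)^{-1}JB(z)$. Equation (6) gives

$$x(z)=(I-k(z))^{-1}\big[u(z)-a(z)^{-1}J\Psi_0v\big]. \tag{8}$$

The bracket has norm at most $C$. By (7), it is within $Ce^{-cl\log l}$ of a space $\mathcal E_l$ of dimension at most $l+\dim\mathcal E$. This space does not depend on $z$ or $v$.

We use Carleman's inequality (Dunford and Schwartz (1963), Section XI.6). For a Hilbert–Schmidt operator $k$, the function $\det_2(I-wk)(I-wk)^{-1}$ is entire in $w$, with norm at most $\exp\{(1+|w|^2\|k\|_{HS}^2)/2\}$. For $|w|\,\|k\|_{HS}<1$ the regularized determinant is

$${\det}_2(I-wk)=\exp\Big(-\sum_{i\ge2}w^i\operatorname{tr}(k^i)/i\Big).$$

Hence the $i$-th Taylor coefficient $N_i(k)$ of the entire function is a homogeneous polynomial of degree $i$ in $k$. If $\|k\|_{HS}\le1/2$, then $|\det_2(I-k)|\ge e^{-1}$, and Cauchy's estimate on $|w|=2\sqrt i$ gives $\|N_i(k)\|\le2i^{-i/2}$.

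It follows that $(I-k(z))^{-1}$ is within $Cl^{-l/2}$ of a scalar multiple of

$$a(z)^l\sum_{i\le l}N_i(k(z))=\sum_{i\le l}a(z)^{l-i}N_i\big(JB(z)\big).$$

This is a polynomial in $z$ of degree at most $pl$, with operator coefficients. Let $\tilde{\mathcal E}_l$ be the sum of the images of $\mathcal E_l$ under these coefficients. Its dimension is at most $(pl+1)(l+\dim\mathcal E)\le Cl^2$. By (8), $x(z)$ is within $Ce^{-cl\log l}$ of $\tilde{\mathcal E}_l$ in $\mathcal Y$, and hence in $H$.

Let $P$ be the orthogonal projector of $H$ with kernel $\tilde{\mathcal E}_l$. We have shown that $\|P\Psi(\varrho z)\|\le Ce^{-cl\log l}$ on the circle. Since $\varrho\ge1$, the operator $\Gamma$ is at most $\sum_s\varrho^{2s}\Psi_s\Psi_s^*$, which is the average of $\Psi(\varrho z)\Psi(\varrho z)^*$. So $\|P\Gamma P\|\le Ce^{-cl\log l}$. By the minimax principle, the same bound holds for $\gamma_j$ whenever $j>Cl^2$. Taking $l$ of order $\sqrt j$ completes the proof. □

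## Appendix B

**Proof of Theorem 2:** Put $[\Psi]=\sum_sr^{-s}\|\Psi_s\|_{HS,m}$. The bound in Assumption 2 holds whenever $[\Psi]\le3$. Gaussian variables satisfy the moment condition in Assumption 3, because $\Lambda\ge3$.

Let $\ell_0,\ell_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\Pi_l$ project on polynomials of degree below $l$. The coefficients of $\ell_j$ are at most $C^j$ in absolute value, and Markov's inequality in $L^2$ gives $\|\ell_j\|_{W^m}\le C(j+1)^{2m}$.

*Part i).* In (2), $\Psi_0e_j=(1-\kappa)(\kappa T)^j/j!$ for $0\le j<l$, where the $e_j$ are coordinate vectors. Thus $E\|\varepsilon_t\|^2\le(1-\kappa)^2/(1-\kappa^2)\le1$. Also $\partial\Psi_0=\kappa\Psi_0U$, where $U$ is the backward shift. Therefore

$$\Psi(z)=\Psi_0(I-z\kappa^mU^m)^{-1}$$

solves (1). As $\kappa\to0$ we have $[\Psi]\to1$, uniformly in $l$. Take $\kappa$ so small that $[\Psi]\le3/2$.

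By the bound on Legendre coefficients, the coefficient vector of a polynomial $g$ of degree below $l$ has norm at most $C^l\|g\|$. For finite $l$ and $|z|=1$ this gives

$$\Psi(z)\Psi(z)^*\ge\tfrac14\Psi_0\Psi_0'\ge c_\kappa^l\,l^{-2l}\,\Pi_l, \tag{9}$$

where $c_\kappa>0$ also depends on $\kappa$. So $\Gamma$ has rank $l$, and $\gamma_l\ge c_\kappa^ll^{-2l}$. The innovation covariance for $l=\infty$ dominates that for every finite $l$, which proves part i).

*Part ii).* Let $l$ be finite and put $\tau=l^{-4m-2}$. Define $L\ell_j=\tau\ell_{j+l}$ for $j<l^2-l$, and $L\ell_j=0$ otherwise. Then $\|L\|_{HS,m}\le C/l$. In particular, $\rho_0=L$ and $\rho_1=-\partial^mL$ have Hilbert–Schmidt norms tending to zero. The coefficients of any further lags are set to zero.

The function $\tilde\Psi(z)=(I-zL)^{-1}\Psi(z)$ satisfies $(I-z\partial^m)(I-zL)\tilde\Psi(z)=\Psi_0$. This is equation (1) for model (3). For large $l$ we have $[\tilde\Psi]\le2$, so the model belongs to $\mathcal M_p$.

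Use (9) and average over the circle. The covariance operator satisfies

$$\tilde\Gamma\ge c_\kappa^ll^{-2l}\sum_{s<l}L^s\Pi_l(L')^s\ge c_\kappa^ll^{-2l}\tau^{2l}\,\Pi_{l^2}.$$

The curves are polynomials of degree below $l^2$. So $\tilde\Gamma$ has rank $l^2$, and its last positive eigenvalue is at least $e^{-Cl\log l}$ for large $l$. Take $l=\lceil\sqrt j\rceil$. □

## Appendix C

Put

$$S=\Gamma_{11}+\alpha I,\qquad \hat S=\hat\Gamma_{11}+\alpha I,\qquad N=\operatorname{tr}(\Gamma_{11}S^{-1}).$$

Since $\Gamma_{11}\le p\operatorname{diag}(\Gamma,\dots,\Gamma)$, we have $N\le p\sum_j\min(1,p\gamma_j/\alpha)$.

For $p=1$ and any fixed $\nu>0$, Theorem 1 gives $\sum_{j>\nu d_n}\gamma_j\le n^{-\nu+o(1)}$. For $p\ge2$ it gives $\sum_{j>Cd_n^2}\gamma_j\le n^{-2}$ when $n$ is large. With the tuning of Theorem 3 we therefore have, uniformly over $\mathcal M_p$,

$$N\le\begin{cases}(1+o(1))d_n,&p=1,\\ Cd_n^2,&p\ge2,\end{cases}\qquad\quad\sum_{j>k}\gamma_j=o(1/n). \tag{10}$$

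The regularization bias needs care, because $\Phi$ is unbounded. Let

$$\bar\Phi=\Gamma_{12}S^{-1},\qquad \beta=E\|(\Phi-\bar\Phi)F_t\|^2+\alpha\|\bar\Phi\|_{HS}^2 .$$

**Lemma 2.** *We have $\beta\le C(\alpha N)^{1/2}$. If $p=1$, then also $\beta\le C^l(\alpha N)^{1-1/l}$ for every integer $l\ge2$.*

**Proof:** Suppose that $x\in(W^m)^p$ and $g=\Phi x\in W^m$. By Leibniz's rule, $D_i=\sum_{k\le m}\partial^k\circ\tilde c_{ik}$ with bounded functions $\tilde c_{ik}$. Integrating $m$ times gives a function $h$ with $\partial^mh=g$ and $\|h\|\le C\|x\|$. The interpolation inequality $\|\partial^mh\|^2\le C\|h\|(\|h\|+\|\partial^{2m}h\|)$ then yields

$$\|\Phi x\|^2\le C\|x\|\big(\|x\|+\|\Phi x\|_{W^m}\big). \tag{11}$$

Let $X\zeta=E[\zeta F_0]$ and $R=\alpha^{1/2}(X'X+\alpha I)^{-1/2}$, so that $\|R\|\le1$. We may assume $X\ne0$. From $\Gamma_{11}=XX'$ and $\Gamma_{12}=\Phi XX'$ we obtain

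$$(\Phi-\bar\Phi)X=\Phi XR^2,\qquad \alpha\bar\Phi\bar\Phi'=(\Phi X)(R^2-R^4)(\Phi X)'.$$

Hence $\beta=\|\Phi XR\|_{HS}^2$, while $\|XR\|_{HS}^2=\alpha N\le C$. Since $\Phi F_0=f_1-\varepsilon_1$, Assumption 2 gives $\|\Phi X\|_{HS,m}\le C$. Apply (11) to the images under $XR$ of an orthonormal basis, and sum using the Cauchy–Schwarz inequality. This proves the first bound.

Now let $p=1$. By (5), $\Phi XQ^j=XQ^{j+1}$. Put $u_j=\|XQ^jR\|_{HS}\le C$. Because $|c_0|\ge1/\Lambda$, we have the elliptic estimate $\|g\|_{W^m}\le C(\|g\|+\|\Phi g\|)$. Summing (11) as before gives

$$u_j^2\le Cu_{j-1}(u_{j-1}+u_j+u_{j+1}).$$

So $\bar u_j=\max_{i\le j}u_i$ satisfies $\bar u_j^2\le C\bar u_{j-1}\bar u_{j+1}$. By induction, $\bar u_{j+1}/\bar u_j\ge C^{-j}\bar u_1/\bar u_0$. Multiplying over $0\le j<l$ gives

$$\bar u_1\le C^{l/2}\,\bar u_0^{\,1-1/l}\,\bar u_l^{\,1/l}.$$

Since $u_0^2=\alpha N$ and $u_1^2=\beta$, the second bound follows. □

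For $p=1$, take $l=\lceil\sqrt{\log n}\rceil$. Then $n\beta\le\exp\{-(\log n)^{2/3}+C\sqrt{\log n}\}$. For $p\ge2$ the first bound gives $\beta\le Cd_n/n$. In both cases $\beta=o(\delta_n)$, uniformly over $\mathcal M_p$.

**Lemma 3.** *For fixed $\eta\in(0,1)$, the event $\mathcal A=\{\hat S\ge(1-\eta)S\}$ satisfies $\Pr(\mathcal A^c)\le C\eta^{-8}n^{-4}(\log n)^{24}$.*

**Proof:** We use the coupling argument of Wu (2005). By Assumption 3 and Burkholder's inequality, every linear functional of the $\xi_t$ has $L^{16}$ norm at most $C$ times its $L^2$ norm. By Minkowski's inequality, the same holds for linear functions with values in a Hilbert space.

Let $z_t=S^{-1/2}F_t$ and $w_t=z_tz_t'-Ez_tz_t'$, and regard $w_t$ as an element of the Hilbert–Schmidt space. Note that $E\|z_t\|^2=N$. Let $\tilde z_s$ be $z_s$ with $\xi_0$ replaced by an independent copy. Let $\mathcal P_t$ be the difference of the conditional expectations given $(\xi_u)_{u\le t}$ and given $(\xi_u)_{u<t}$. Then

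$$\|\mathcal P_0w_s\|_{L^8}\le2\|z_s\|_{L^{16}}\|z_s-\tilde z_s\|_{L^{16}}\le C\sqrt N\min\big(\sqrt N,\alpha^{-1/2}r^s\big).$$

These bounds sum over $s\ge0$ to at most $C(\log n)^3$.

Write $\sum_tw_t=\sum_{s\ge0}\sum_t\mathcal P_{t-s}w_t$, and apply Burkholder's inequality in Hilbert space to each inner sum. This gives

$$\big\|S^{-1/2}(\hat S-S)S^{-1/2}\big\|_{L^8}\le Cn^{-1/2}(\log n)^3.$$

The lemma follows from Markov's inequality. □

**Proof of Theorem 3:** The matrix $(n^{-1}F_s'\hat S^{-1}F_t)_{s,t\le n}$ lies between $0$ and $I$. So for any $y_1,\dots,y_n\in H$,

$$\Big\|\frac1n\sum_ty_tF_t'\hat S^{-1/2}\Big\|_{HS}^2\le\frac1n\sum_t\|y_t\|^2. \tag{12}$$

Let $\hat\Phi=\hat\Gamma_{12}\hat S^{-1}$. Then

$$(\hat\Phi-\bar\Phi)\hat S^{1/2}=\Big[\frac1n\sum_t\varepsilon_{t+1}F_t'+\frac1n\sum_t\big((\Phi-\bar\Phi)F_t\big)F_t'-\alpha\bar\Phi\Big]\hat S^{-1/2}. \tag{13}$$

By (12) and $\hat S\ge\alpha I$, each of the last two terms has mean squared Hilbert–Schmidt norm at most $\beta$. On $\mathcal A$, the squared norm of the first term is at most $(1-\eta)^{-1}\|n^{-1}\sum_t\varepsilon_{t+1}z_t'\|_{HS}^2$. The summands are orthogonal and $\varepsilon_{t+1}$ is independent of $z_t$, so

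$$E\Big\|\frac1n\sum_t\varepsilon_{t+1}z_t'\Big\|_{HS}^2=\frac{N\,E\|\varepsilon_1\|^2}n\le\frac Nn .$$

The operator $\hat\Phi_{\alpha,k}\hat S^{1/2}$ is a best approximation of rank at most $k$ to $\hat\Phi\hat S^{1/2}=\hat\Gamma_{12}\hat S^{-1/2}$. Compare it with the approximation obtained by projecting on the first $k$ eigenvectors of $\Gamma$, and use (12). This gives

$$E\|(\hat\Phi_{\alpha,k}-\hat\Phi)\hat S^{1/2}\|_{HS}^2\le\sum_{j>k}\gamma_j .$$

Let $\mathcal L=E_F\|(\hat\Phi_{\alpha,k}-\Phi)F\|^2$. On $\mathcal A$,

$$\mathcal L^{1/2}\le\beta^{1/2}+(1-\eta)^{-1/2}\|(\hat\Phi_{\alpha,k}-\bar\Phi)\hat S^{1/2}\|_{HS}.$$

Combining these bounds, we get

$$(E\mathcal L1_{\mathcal A})^{1/2}\le(1-\eta)^{-1}(N/n)^{1/2}+o(\delta_n^{1/2}).$$

On any event, (12) gives $\mathcal L\le C+C\alpha^{-1}n^{-1}\sum_t\|f_{t+1}\|^2$. Hence $\|\mathcal L\|_{L^8}\le Cn^2$. By Hölder's inequality and Lemma 3,

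$$E\mathcal L1_{\mathcal A^c}\le Cn^2\Pr(\mathcal A^c)^{7/8}=o(1/n).$$

Since $\eta$ is arbitrary, (10) proves part i).

For part ii), the bounds on (13) show that $\|(\hat\Phi-\bar\Phi)\hat S^{1/2}\|_{HS}=O_P(\delta_n^{1/2})$. By the definition of $\beta$,

$$\bar\Phi\hat S\bar\Phi'=\frac1n\sum_t(\Phi F_t)(\Phi F_t)'+O_P(\beta^{1/2}).$$

The average equals $M+O_P(n^{-1/2})$, by the argument of Lemma 3 with $\Phi F_t=\sum_{s\ge1}\Psi_s\xi_{t+1-s}$ in place of $z_t$. Thus $\hat M=\hat\Phi\hat S\hat\Phi'$ satisfies $\|\hat M-M\|=O_P(\delta_n^{1/2})$.

The positive eigenvalues of $\hat M$ are the positive $\hat\lambda_j$. If $\hat\phi_j$ are the corresponding unit eigenvectors, then $\hat a_j=\hat\lambda_j^{1/2}\hat\phi_j$ and $\hat b_j=\hat\lambda_j^{-1/2}\hat\Phi'\hat\phi_j$. Since $\lambda_j$ is simple, both $\hat\lambda_j-\lambda_j$ and, for a suitable sign, $\hat\phi_j-\phi_j$ are $O_P(\delta_n^{1/2})$. Part i) with $k=n$ gives $E_F\|(\hat\Phi-\Phi)F\|^2=O_P(\delta_n)$. Part ii) follows. □

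## Appendix D

**Proof of Theorem 4:** Fix small $\eta>0$ and $\kappa>0$.

*Step 1: a base model.* If $p=1$, take example (2) with $l=\lfloor(1-2\eta)d_n\rfloor$, and put $d=l$. If $p\ge2$, take example (3) with $l=\lfloor cd_n\rfloor$ for a small $c$, and put $d=l^2$. Denote the operator, transfer function and covariance of this model by $\Phi^0$, $\Psi$ and $\Gamma$. By Appendix B, for large $n$,

$$\operatorname{rank}\Gamma=d,\qquad\gamma_d\ge n^{-1+\eta},\qquad[\Psi]\le2,\qquad\Psi_0e_0=(1-\kappa)\mathbf 1,$$

where $\mathbf 1$ is the constant curve. Also $\Psi_0$ is injective on $\mathbb R^l$. Let $v_1,\dots,v_d$ be the unit eigenvectors of $\Gamma$ with positive eigenvalues.

*Step 2: a family of models.* Put $h=n^{-1/2+\eta/4}$. For $\vartheta\in[-h,h]^d$ let $b=\sum_j\vartheta_j\gamma_j^{-1/2}v_j$. Then $\|b\|^2\le dn^{-\eta/2}\to0$. Add the operator $(1-\kappa)\mathbf 1b'$ to $\rho_0$. Equation (1) for the new model is solved by

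$$\Psi^\vartheta(z)=\Psi(z)G_\vartheta(z),\qquad G_\vartheta(z)=\big(I-ze_0b'\Psi(z)\big)^{-1}.$$

The innovations are unchanged, and $[\Psi^\vartheta]\le2/(1-2\|b\|/r)$. So all these models belong to $\mathcal M_p$ for large $n$.

Uniformly in $\vartheta$ and $|z|=1$,

$$G_\vartheta G_\vartheta^*=I+o(1),\qquad \Big\|\frac{\partial}{\partial\vartheta_j}G_\vartheta G_\vartheta^*\Big\|\le C\gamma_d^{-1/2}.$$

The covariance $\Gamma_{11}^\vartheta$ of $F_t$ is the average over the circle of $\boldsymbol\Psi G_\vartheta G_\vartheta^*\boldsymbol\Psi^*$, where $\boldsymbol\Psi$ stacks $\Psi,z\Psi,\dots,z^{p-1}\Psi$. Hence

$$(1-o(1))\Gamma_{11}^0\le\Gamma_{11}^\vartheta\le(1+o(1))\Gamma_{11}^0,\qquad \pm\frac{\partial\Gamma_{11}^\vartheta}{\partial\vartheta_j}\le C\gamma_d^{-1/2}\,\Gamma_{11}^\vartheta . \tag{14}$$

Let $Z_t=(\gamma_j^{-1/2}v_j'f_t)_{j\le d}$. Let $Z$ be the same function of the first curve in the new draw $F$. By (14), both have covariance matrix $\Sigma_\vartheta=I_d+o(1)$ in operator norm.

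*Step 3: the likelihood.* By (14), $F_1$ and $F$ have nondegenerate Gaussian laws on a space of dimension at most $pd$ that does not depend on $\vartheta$. Define $\tilde\xi_{t+1}\in\mathbb R^l$ by

$$\Psi_0\tilde\xi_{t+1}=f_{t+1}-\Phi^0F_t .$$

The sample is equivalent to $(F_1,\tilde\xi_2,\dots,\tilde\xi_{n+1})$. Given the past, $\tilde\xi_{t+1}=\xi_{t+1}+e_0\vartheta'Z_t$ is normal with mean $e_0\vartheta'Z_t$ and identity covariance.

Give the $\vartheta_j$ independent prior densities $h^{-1}\cos^2(\pi\vartheta_j/2h)$ on $[-h,h]$. Each has Fisher information $\pi^2/h^2$. From now on, expectations include the prior. The gradient in $\vartheta$ of the joint log-density of $\vartheta$, the sample and $F$ is

$$\Xi=\sum_{t=1}^n\xi_{t+1,0}Z_t+\Xi_{\rm prior}+\Xi_{F_1}+\Xi_F .$$

We bound the contribution of each term to $E(Z'\Xi)^2$. Given $\vartheta$, the first term is independent of $Z$ and has covariance $n\Sigma_\vartheta$. So

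$$E\Big(Z'\sum_t\xi_{t+1,0}Z_t\Big)^2=n\,E\operatorname{tr}\Sigma_\vartheta^2=(1+o(1))nd.$$

For the prior, $E(Z'\Xi_{\rm prior})^2\le Cd/h^2=o(n)$.

Each coordinate of $\Xi_{F_1}$ or $\Xi_F$ is a centered quadratic form in at most $pd$ standard normal variables. By (14), its matrix has norm at most $C\gamma_d^{-1/2}$. Its $L^4$ norm is therefore at most $C(d/\gamma_d)^{1/2}$. Hölder's inequality gives

$$E(Z'\Xi_{F_1})^2+E(Z'\Xi_F)^2\le Cd^3/\gamma_d=o(n).$$

By the triangle inequality, $E(Z'\Xi)^2\le(1+o(1))nd$.

*Step 4: the bound.* Given a forecasting rule $\hat g$, put $\hat y=\mathbf 1'(\hat g-\Phi^0F)/(1-\kappa)$. The true forecast is $\Phi^0F+(1-\kappa)\mathbf 1\,\vartheta'Z$. Projecting the error on $\mathbf 1$ shows that

$$\sup_\vartheta\mathcal R(\hat g)\ge(1-\kappa)^2E(\hat y-\vartheta'Z)^2 .$$

We may truncate $\hat y$ so that $|\hat y|\le h\sum_j|Z_j|$. This does not increase the right side, and it makes the expectations below finite.

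Both $\hat y$ and $Z$ are functions of the observations alone, and the prior vanishes on the boundary of the cube. Integration by parts in each $\vartheta_j$ therefore gives

$$E\big[(\hat y-\vartheta'Z)\,Z'\Xi\big]=E\|Z\|^2=(1+o(1))d.$$

By the Cauchy–Schwarz inequality, uniformly over forecasting rules,

$$\sup_\vartheta\mathcal R(\hat g)\ge(1-o(1))(1-\kappa)^2\,\frac dn .$$

For $p\ge2$ this is at least $c\delta_n$. For $p=1$ it equals $(1-o(1))(1-\kappa)^2(1-2\eta)\delta_n$, and $\kappa$ and $\eta$ can be taken arbitrarily small. □
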